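# Unlearning a Worst-Case Batch of Edges from a Graph Convolutional Network Without the Graph Takes $\tilde\Theta(n^{3/2})$ Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified edge unlearning methods for Graph Neural Networks (GNNs) consult the training graph when a removal request arrives. We ask how much of the graph must be kept for the *unlearning capacity* to cover all of its edges. The unlearner receives an $S$-bit summary, the node features and labels, and one batch of edges, which may be chosen after the summary is known. It must return a model whose training objective on the remaining graph is nearly optimal.

For graph convolutional networks of any fixed depth, size and weight norm, and a small fixed accuracy, the answer on $n$-node graphs is $\tilde\Theta(n^{3/2})$ bits. More generally, it is $\tilde\Theta(\sqrt{nm})$ in the worst case over public lists of $m\ge n$ candidate edges. The upper bound needs no convexity and gives an $(\epsilon,0)$ certificate with respect to a Gibbs learner, but it is not computationally efficient. The lower bound holds for randomized schemes, for a strongly convex model with one parameter, and without any certificate. It limits the worst-case capacity of $S$ bits to $O(n+S^2/n)$ edges. With mean aggregation in place of symmetric normalization, the memory is $\tilde O(n)$ at depth one, $\tilde\Theta(n^{3/2})$ at depth two, and $\Theta(n^2)$ at every larger fixed depth.

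**CCS CONCEPTS:** Security and privacy → Privacy protections; Theory of computation → Sketching and sampling.

**KEYWORDS:** Graph unlearning, unlearning capacity, Graph Neural Networks, memory lower bounds

## 1 INTRODUCTION

Privacy laws allow users to withdraw their data, and they also discourage companies from retaining raw data for long. The two demands pull in opposite directions. Suppose that a platform trains a GNN on a social network and then wishes to discard the network. If users later withdraw some of their relations, the platform must produce the model of a graph that it no longer has.

Wu et al. [21] introduced CEU, a certified method for removing a batch of edges. They left open the *unlearning capacity*: how many edges can be deleted while the model stays accurate? If the graph is kept, retraining answers every request optimally, so the question becomes one about memory. Sekhari et al. [17] formalized it in this way for independent samples. Their unlearner holds only a summary, and the deleted set is the worst one for that summary. We adapt their definition to graphs.

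There are two natural guesses for the memory needed. A few statistics per node, $\tilde O(n)$ bits in all, suffice when the batch is fixed in advance [9]. On the other hand, a worst-case batch can leave behind any subgraph, which suggests that all $n^2$ adjacency bits are needed. For graph convolutional networks (GCNs) the answer is the geometric mean of the two.

**Our contributions.** In this list the depth, model size, weight norms, accuracy and $\epsilon$ are fixed. The lower bounds require the accuracy parameter to be below a small constant depending on the depth.

► **Full capacity without the graph.** If the edges come from a public list of $m\ge n$ pairs, a deterministic summary of $O(\sqrt{nm}\log^2 n)$ bits supports certified removal of every batch from a nonlinear GCN (Theorem 6). For unrestricted graphs this is $O(n^{3/2}\log^2 n)$ bits.

► **A matching lower bound.** At every depth, capacity $k\ge Cn$ requires $\Omega(\sqrt{nk})$ bits in the worst case, already for a list of $k$ pairs and a convex model (Theorem 10). For the underlying task of recovering the propagation matrix to error $\eta$, the bounds also match in $\eta$, up to logarithms (Theorems 4 and 9).

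► **The aggregator matters.** Three layers of mean aggregation force the unlearner to keep $\Omega(n^2)$ bits, while two layers do not (Theorem 12).

**Table 1: Bits needed to unlearn a worst-case batch from an unrestricted $n$-node graph.**

| Propagation | Depth 1 | Depth 2 | Fixed depth $\ge3$ |
|---|---|---|---|
| Symmetric (GCN) | $\tilde\Theta(n^{3/2})$ | $\tilde\Theta(n^{3/2})$ | $\tilde\Theta(n^{3/2})$ |
| Mean | $\tilde O(n)$ | $\tilde\Theta(n^{3/2})$ | $\Theta(n^2)$ |

These results concern memory only. Our encoder and decoder use exponential-size tables that do not depend on the training graph.

## 2 RELATED WORK

**Graph unlearning.** Certified removal [8] was extended to linear GNNs by Chien et al. [4] and to edge batches by Wu et al. [21]. Yi and Wei [23] accelerate the propagation step. Exact methods retrain shards [2] or update closed-form models [7]. All of these use the graph at deletion time. To our knowledge, no earlier work determines the memory needed for worst-case edge batches.

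**Memory in unlearning.** Sekhari et al. [17] bound the deletion capacity for convex losses on independent samples. Cherapanamjeri et al. [3] prove space lower bounds through the eluder dimension. Radić et al. [16] bound what a model must memorize, using datasets that share a model but diverge after a common deletion. Our lower bound uses the same kind of pair. The work lies in finding one in every class of a partition of the graphs.

**Graph summaries under deletions.** Randomized linear sketches of $\tilde O(n/\eta^2)$ bits yield a spectral sparsifier after deletions that are independent of the sketch [9]. Against arbitrary deletions, Khanna et al. [10] and Parter and Tzalik [15] use sparse recovery to obtain small distance and connectivity oracles. Like them, we recover low-degree neighborhoods exactly. We treat high-degree neighborhoods differently, and our target is the propagation matrix. The quantity $\sqrt{nm}$ also appears as the error of private cut approximation [6].

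**Techniques.** Our encoder combines randomized response [19], coding with side information [22], exponential-race sampling and matching [11, 12], and Newman's derandomization [14]. The certificate uses the exponential mechanism [13], with a utility argument as in [1]. The lower bound is a positivity argument in the spirit of Delsarte [5].

## 3 PROBLEM FORMULATION

**Problem setup.** Let $V$ be a set of $n\ge4$ nodes. Let $\Gamma$ be a public list of at most $m$ pairs of nodes, where $n\le m\le n^2$. A training graph is a subset $G\subseteq\Gamma$. Taking all pairs gives unrestricted graphs. Let $d_G(v)=1+\deg_G(v)$, let $\mathbf D_G$ be the diagonal matrix of these numbers, and let $A_G$ be the adjacency matrix. The symmetric and mean propagation matrices are

$$P_G=\mathbf D_G^{-1/2}(A_G+I)\mathbf D_G^{-1/2},\qquad R_G=\mathbf D_G^{-1}(A_G+I).$$

We write $\|\cdot\|$ for the spectral norm of a matrix, so $\|P_G\|\le1$. Given a propagation matrix $P$ and features $X$, an $\ell$-layer network computes $H^{(0)}=X$ and $H^{(i)}=\phi_i(PH^{(i-1)}W_i)$, where $\phi_i$ acts on each row. Its trainable weights are $\theta\in\Theta$, and its objective is

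$$\mathcal L(\theta;P)=\frac1n\sum_{v\in V}\psi_v\big(H^{(\ell)}_v\big)+\frac\lambda2\|\theta\|_2^2 .\tag{1}$$

Here $\psi_v$ is the loss of node $v$, and $\psi_v=0$ if $v$ is unlabeled. The *excess loss* is $\mathrm{ex}_G(\theta)=\mathcal L(\theta;P_G)-\min_\Theta\mathcal L(\cdot\,;P_G)$. For mean aggregation, $R_G$ replaces $P_G$.

An *$S$-bit scheme* consists of a learner $\mathcal A_{\rm L}$, an encoder that maps $G$ to a summary $s\in\{0,1\}^S$, and an unlearner $\mathcal A_{\rm UL}(s,F)$ that receives a batch $F\subseteq G$. All three know $\Gamma$, the features and the labels. They may use private and shared randomness. Everything else that the unlearner knows about $G$, including any stored model, is counted in $S$.

**Certified guarantee.** We use the notion of [8, 21].

**Definition 1 (Certified unlearning).** A scheme is $(\epsilon,\delta)$-certified if, for all $F\subseteq G\subseteq\Gamma$ and measurable $U\subseteq\Theta$,
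$$\Pr[\mathcal A_{\rm UL}(s,F)\in U]\le e^\epsilon\Pr[\mathcal A_{\rm L}(G\setminus F)\in U]+\delta,$$
and the same holds with the two probabilities exchanged.

**Definition 2 (Unlearning capacity).** A scheme has $\alpha$-capacity at least $k$ if, for every $G\subseteq\Gamma$,
$$\mathbb E\Big[\max_{F\subseteq G,\ |F|\le k}\ \mathbb E'\,\mathrm{ex}_{G\setminus F}\big(\mathcal A_{\rm UL}(s,F)\big)\Big]\le\alpha .$$
Here $\mathbb E'$ averages over the private coins of the unlearner, and $\mathbb E$ averages over all other coins. The scheme has *full $\alpha$-capacity* if this holds with $k=m$.

As in [17], the maximum is inside the outer expectation, so the batch may depend on the summary. Unlike [17], we measure the training objective on the remaining graph rather than a population risk.

## 4 METHODOLOGY

**Overview.** Suppose that a node has $d$ neighbors left after the deletion. Then the request itself reveals its original adjacency row up to $d$ entries. Recovering those entries exactly costs about $d\log n$ bits, which is too much when $d\gg\sqrt n$.

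We instead let the decoder recover a *noisy* copy of the row, in which each bit agrees with the truth with probability $(1+\beta)/2$. Given the request, such a copy costs only about $\beta d$ bits. After debiasing, the noise matrix has norm about $\sqrt n/\beta$, and normalization divides it by $d$. The choice $\beta\approx\sqrt n/(\eta d)$ therefore gives error $\eta$ with about $\sqrt n/\eta$ bits per node, whatever $d$ is.

### 4.1 Step 1: Encoding a Noisy Row

For $g\in\{0,1\}^q$, let $\mu_g$ be the law of a string whose bits independently agree with those of $g$ with probability $(1+\beta)/2$.

**Lemma 3.** *Let $q\le n$, $r>0$ and $\beta\in(0,\frac12]\cup\{1\}$. There are an encoder and a decoder, sharing a random seed, with the following properties for every $g\in\{0,1\}^q$.*

1. *The encoder selects a string $z$ with law $\mu_g$. Its message has $O(\beta r+\log n)$ bits if $\beta\le\frac12$, and $O((r+1)\log n)$ bits if $\beta=1$.*
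2. *With probability at least $1-2n^{-5}$, the following holds simultaneously for all $f$ within Hamming distance $r$ of $g$: the decoder recovers $z$ from the message and $f$.*

The proof is in Appendix A.1. The same $z$ is recovered from every $f$, so a request cannot influence the noise.

### 4.2 Step 2: Recovering the Propagation Matrix

The encoder does not know the final degrees, so it applies Lemma 3 at every dyadic scale. Each pair of nodes then has two estimates, one from each endpoint. The decoder uses the endpoint whose remaining degree is smaller relative to a public weight. This makes the errors summable even when degrees are very uneven.

**Theorem 4.** *For every $\Gamma$ and $\eta\in(0,1)$ there is a deterministic encoder with $O(\eta^{-1}\sqrt{nm}\log^2n)$ bits such that, for all $F\subseteq G\subseteq\Gamma$, a decoder given the summary and $F$ returns a matrix $\hat P$ with*
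$$\|\hat P\|\le1,\qquad\|\hat P-P_{G\setminus F}\|\le\eta .$$

The proof is in Appendix A.2.

## 5 CERTIFIED UNLEARNING GUARANTEE

**Assumption 5.** *(1) The rows of $X$ have norm at most $1$. (2) Each $\phi_i$ is $1$-Lipschitz, with $\phi_i(0)=0$. (3) Each $W_i$ either ranges over the Frobenius ball of radius $B\ge1$ or is frozen at a point of that ball. There are $p$ trainable parameters in total. (4) Each $\psi_v$ is $c_0$-Lipschitz, and $\lambda\ge0$.*

This covers ReLU networks with cross-entropy loss, as well as the linear model SGC [20]. For an accuracy $\alpha>0$, put
$$\Lambda=c_0\ell B^\ell,\qquad\Lambda'=2\Lambda+\lambda\ell B^2,\qquad\gamma=\frac6\alpha\Big(1+p\ln\big(1+6\Lambda'/\alpha\big)\Big).$$
The learner samples $\theta\in\Theta$ with density proportional to $\exp(-\gamma\mathcal L(\theta;P_G))$. The unlearner does the same with $\hat P$ in place of $P_G$.

**Theorem 6 (Full capacity).** *Under Assumption 5, for every $\Gamma$, $\alpha>0$ and $\epsilon\in(0,1]$, this scheme can be implemented with a deterministic summary of*
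$$S=O\big((1+\gamma\Lambda/\epsilon)\sqrt{nm}\,\log^2n\big)$$
*bits. It is $(\epsilon,0)$-certified and has full $\alpha$-capacity. The learner has expected excess loss at most $\alpha/3$.*

The proof is in Appendix A.3. Since the summary is deterministic, the guarantee holds for batches chosen with full knowledge of it.

## 6 TIGHTNESS OF BOUNDS

### 6.1 Two Graphs with the Same Summary

Suppose that graphs $g$ and $g'$ have the same summary. After deleting $g\cap g'$, the unlearner cannot tell $g\setminus g'$ from $g'\setminus g$. Counting gives such a pair with a sparse difference. That is not enough, because two sparse graphs may be spectrally alike. We need a difference that is sparse and also correlates with a low-rank sign pattern.

For $\rho\in(0,1)$ and $\nu\in[-1,1]^N$, let $Q_\nu$ be the law of a pair $(g,g')\in\{0,1\}^N\times\{0,1\}^N$ whose coordinate pairs $(g_e,g'_e)$ are independent, with
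$$\Pr[00]=\Pr[11]=\frac1{2+2\rho},\qquad\Pr[10]=\frac{\rho(1+\nu_e)}{2+2\rho},\qquad\Pr[01]=\frac{\rho(1-\nu_e)}{2+2\rho}.$$
Thus $g-g'$ is sparse and drifts in the direction $\nu$. The next lemma shows that no set can resist all drifts of a certain form.

**Lemma 7 (Drift lemma).** *Partition $[N]$ into $M$ blocks of size $b$, and let $\rho=1/(10\sqrt b)$. Let $\xi\in\{\pm1\}^N$ be a random vector whose coordinates within each block are independent and uniform. Dependence between blocks is arbitrary. Let $\mathcal C\subseteq\{0,1\}^N$ have density $\mu>0$. Then there are a value of $\xi$ and a vector $\chi\in\{0,\pm1\}^M$ with at least $M/8$ nonzero entries such that $\nu_e=\xi_e\chi_{\mathrm{block}(e)}$ satisfies*
$$Q_\nu(\mathcal C\times\mathcal C)\ge\mu^2e^{-4M}.$$

The loss is exponential in $M$, while a typical pair differs in about $M\sqrt b$ coordinates. This gap is the source of the lower bound.

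Let $\Gamma_0$ be a disjoint union of copies of $K_{D,D}$, with sides $V_0,V_1$ of size $n_0$ each. Identify its subgraphs with their biadjacency matrices. For a divisor $r$ of $D$, put
$$b=\frac Dr,\qquad\rho=\frac1{10\sqrt b},\qquad\Delta=\frac{\rho D}{1+\rho},\qquad E=n_0\Delta\ge\frac{n_0\sqrt{rD}}{11}.\tag{2}$$
Given $Y=g-g'$, call a node *heavy* if its row or column of $Y$ has more than $7\Delta$ nonzero entries, and *light* otherwise.

**Lemma 8 (Collision lemma).** *There is an absolute constant $C_0\ge 1000$ such that the following holds when $b\ge C_0$. Color at least half of the subgraphs of $\Gamma_0$ with $2^S$ colors, where $S\le E/200$. Then there are subgraphs $g,g'$ with the same color and the same degree at every node, and a matrix $\nu\in\{0,\pm1\}^{V_0\times V_1}$ of rank at most $r$, such that $Y=g-g'$ satisfies*
$$\textstyle\sum_{u,w}|Y_{uw}|\le2E,\qquad\langle\nu,Y\rangle\ge E/32 .$$
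*The matrix $\nu$ vanishes on the rows and columns of heavy nodes. If $r=1$, then $\nu=\xi\chi^\top$ for $\{0,\pm1\}$-vectors $\xi,\chi$ that vanish on heavy nodes.*

The proofs are in Appendices A.4 and A.5.

### 6.2 Lower Bounds for GCNs

We first show that Theorem 4 is optimal in all its parameters, up to logarithms. Note that $m$ bits always suffice.

**Theorem 9.** *There is an absolute constant $C$ such that, for $Cn\le m\le n^2$ and $0<\eta\le1/256$, some list $\Gamma$ of at most $m$ pairs has the following property. Suppose that for each $G\subseteq\Gamma$, with probability at least $1/2$, an $S$-bit summary lets a decoder approximate $P_{G\setminus F}$ within $\eta$ simultaneously for all $F\subseteq G$. Then $S=\Omega(\min\{m,\sqrt{nm}/\eta\})$.*

An unlearner need not recover the matrix, so a further reduction is required. Consider logistic SGC with scalar features $x_v\in[-1,1]$, labels $y_v=\pm1$, a single parameter $\theta\in[-1,1]$ and any $\lambda\in[0,1]$:
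$$\mathcal L(\theta;P)=\frac1n\sum_{v\text{ labeled}}\ln\big(1+e^{-y_v\theta(P^\ell x)_v}\big)+\frac\lambda2\theta^2 .\tag{3}$$
This model satisfies Assumption 5. It is strongly convex when $\lambda>0$.

**Theorem 10.** *For every $\ell\ge1$ there are $\alpha_\ell,c_\ell,C_\ell>0$ with the following property. Whenever $C_\ell n\le m\le n^2$, there are a list $\Gamma$ of at most $m$ pairs, features and labels such that every scheme for (3) with full $\alpha_\ell$-capacity has $S\ge c_\ell\sqrt{nm}$. For $\ell\ge2$ the same holds with mean aggregation.*

The proofs are in Appendices A.6 and A.7. A scheme for unrestricted graphs is also a scheme for each list. Taking $m=k$ in Theorem 10 and combining it with Theorem 6 gives the following.

**Corollary 11.** *Fix $\ell$, $\alpha\le\alpha_\ell$ and $\epsilon\in(0,1]$. Consider model (3) on unrestricted graphs, in the worst case over features and labels. For $C_\ell n\le k\le n^2$, having $\alpha$-capacity at least $k$ requires $\Omega(\sqrt{nk})$ bits. Full capacity takes $\tilde\Theta(n^{3/2})$ bits, with or without an $(\epsilon,0)$ certificate.*

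### 6.3 Mean Aggregation

**Theorem 12.** *Consider unrestricted graphs and mean aggregation under Assumption 5. Fix the model, the feature dimension, $\alpha$ and $\epsilon\in(0,1]$. An $(\epsilon,0)$-certified scheme with full $\alpha$-capacity exists with $O(n\log n)$ bits if $\ell=1$, and with $O(n^{3/2}\log^{5/2}n)$ bits if $\ell=2$. For each $\ell\ge3$ there is $\alpha'_\ell>0$ such that, for some features and labels, full $\alpha'_\ell$-capacity for model (3) requires $\Omega(n^2)$ bits.*

The proof is in Appendix A.8. With mean aggregation, a batch can route every prediction through one hub of its choice, and the summary must then describe every possible hub.

## 7 CONCLUSION

For fixed models and small fixed accuracy, unlearning a worst-case edge batch from a GCN takes $\tilde\Theta(n^{3/2})$ bits, or $\tilde\Theta(\sqrt{nm})$ bits in the worst case over public lists of $m$ candidate edges.

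Several questions remain open. We do not know whether the optimal memory can be attained in polynomial time. For graphs with $m\ll n^2$ edges and no public list, our lower bound applies but the $\sqrt{nm}$ upper bound does not. Likewise, we do not determine the exact capacity on unrestricted graphs when $n\ll S\ll n^{3/2}$. Finally, our summary serves a later request only if it is given all earlier requests again, and the certificate covers the released model, not the summary. Updating the summary so that it also forgets is a natural next step.

## APPENDIX

## A COMPLETE PROOFS OF THEOREMS AND LEMMAS

### A.1 Proof of Lemma 3

The seed contains a uniformly random function $h:\{0,1\}^q\to\{0,1\}^a$, and the message is $h(z)$.

**Case $\beta=1$.** Here $z=g$. At most $(n+1)^{2r}$ strings lie within distance $2r$ of $g$. With $a=\lceil(2r+5)\log_2(n+1)\rceil$, no other such string has hash $h(g)$, except with probability $n^{-5}$. The decoder searches the ball of radius $r$ around $f$.

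**Case $\beta\le1/2$.** Put $K=e^{3\beta r}$ and $\tau=5\ln n$. Since $(1+\beta)/(1-\beta)\le e^{3\beta}$, every $f$ within distance $r$ of $g$ satisfies
$$K^{-1}\mu_g\le\mu_f\le K\mu_g .\tag{4}$$

The seed also contains independent standard exponential variables $T_u$ for $u\in\{0,1\}^q$, independent of $h$. Let $z$ minimize $T_u/\mu_g(u)$. These ratios are independent exponentials whose rates $\mu_g(u)$ sum to $1$. Hence $z$ has law $\mu_g$, and $T_z\le\tau\mu_g(z)$ except with probability $n^{-5}$. Define
$$L_f=\{u:T_u\le\tau K\mu_f(u)\},\qquad L^*=\{u:T_u\le\tau K^2\mu_g(u)\}.$$
When $T_z\le\tau\mu_g(z)$, inequality (4) gives $z\in L_f\subseteq L^*$ for all admissible $f$ at once.

We have $\mathbb E|L^*|\le\tau K^2$. Take $a=\lceil\log_2(\tau K^2n^5)\rceil=O(\beta r+\log n)$. Then no element of $L^*\setminus\{z\}$ has hash $h(z)$, except with probability $n^{-5}$. The decoder returns the element of $L_f$ with the received hash. ∎

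### A.2 Proof of Theorem 4

**Encoding.** Let $\zeta=\eta/(168\sqrt{\ln n})$, $\bar d=m/n$ and $w_v=\deg_\Gamma(v)+\bar d$. Then $\sum_vw_v\le3m$ and $w_v\le2n$. For $0\le j\le J=\lfloor\log_22n\rfloor$, put
$$r_{v,j}=2^{-j}w_v,\qquad\beta_j=\begin{cases}2^j/(\zeta\sqrt{\bar d})&\text{if this is at most }1/2,\\1&\text{otherwise.}\end{cases}$$
Let $g_v$ be the adjacency row of $v$ in $G$, indexed by the $\Gamma$-neighbors of $v$. Store all degrees. For each $v$ and $j$, store the message of Lemma 3 for $(g_v,r_{v,j},\beta_j)$, using independent seeds. Let $z_{v,j}$ be the selected string.

A level with $\beta_j<1$ costs $O(w_v/(\zeta\sqrt{\bar d})+\log n)$ bits. On the levels with $\beta_j=1$, the radii form a geometric sequence with sum at most $4w_v/(\zeta\sqrt{\bar d})$. The total is therefore
$$O\big(\zeta^{-1}\sqrt{nm}\log n+n\log^2n\big).\tag{5}$$

**The noise.** Put $\hat g_{v,j}=\frac12+(z_{v,j}-\frac12)/\beta_j$. Let $Z_j$ be the $n\times n$ matrix with rows $\hat g_{v,j}-g_v$, extended by zero outside $\Gamma$. If $\beta_j=1$, then $Z_j=0$. Otherwise its entries are independent, centered, and bounded by $1/\beta_j$. Put $N_j(v,u)=Z_j(v,u)/\sqrt{w_vw_u}$.

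We use the matrix Hoeffding inequality [18, Theorem 1.3]. It states that if $X_i$ are independent centered symmetric $d\times d$ matrices with $X_i^2\preceq A_i^2$ for fixed symmetric $A_i$, then
$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big]\le d\,e^{-t^2/(8\sigma^2)},\qquad\sigma^2=\Big\|\sum_iA_i^2\Big\|.$$
Apply it to the $2n\times2n$ symmetric dilation of $N_j$, with one summand per entry. The matrix $\sum_i A_i^2$ is diagonal, with entries
$$\sum_{u:\,uv\in\Gamma}\frac1{\beta_j^2w_vw_u}\le\frac1{\beta_j^2\bar d}=4^{-j}\zeta^2 .$$
Hence, except with probability $2n^{-5}$,
$$\|N_j\|\le7\cdot2^{-j}\zeta\sqrt{\ln n}.\tag{6}$$

**Removing the randomness.** By a union bound, for each $G$, with probability at least $1/2$ all row codes succeed and (6) holds for all $j$. Draw $m+1$ independent collections of seeds. There are at most $2^m$ graphs, so with positive probability every graph has a successful collection. Fix such a table once. The encoder stores the index of a successful collection, which takes $O(\log n)$ bits.

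**Decoding.** From $F$ and the stored degrees, the decoder computes $d'_v=d_{G\setminus F}(v)\in[1,w_v]$. Let $j(v)\in[0,J]$ be the level with
$$r_{v,j(v)}/2<d'_v\le r_{v,j(v)}.$$
The row $f_v$ of $F$ is at distance $d'_v-1$ from $g_v$. The decoder therefore recovers $\hat g_{v,j(v)}$. For $uv\in\Gamma$ it sets
$$\hat A(v,u)=\begin{cases}\hat g_{v,j(v)}(u)-f_v(u)&\text{if }j(v)\ge j(u),\\\hat g_{u,j(u)}(v)-f_u(v)&\text{otherwise,}\end{cases}$$
and it sets all other entries to zero. Let $\tilde P=\mathbf D_{G\setminus F}^{-1/2}(\hat A+I)\mathbf D_{G\setminus F}^{-1/2}$.

Group the nodes by level. The $(j,i)$ block of $\hat A-A_{G\setminus F}$ is a submatrix of $Z_{\max(i,j)}$ or of its transpose. On level $j$ we have $w_v/d'_v<2^{j+1}$. By (6), the $(j,i)$ block of $\tilde P-P_{G\setminus F}$ has norm at most
$$2^{1+(i+j)/2}\cdot7\cdot2^{-\max(i,j)}\zeta\sqrt{\ln n}=14\zeta\sqrt{\ln n}\cdot2^{-|i-j|/2}.$$
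The norm of a block matrix is at most the norm of the matrix of its block norms. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we get $\|\tilde P-P_{G\setminus F}\|\le84\zeta\sqrt{\ln n}=\eta/2$.

Return $\hat P=\tilde P/\max\{1,\|\tilde P\|\}$, which moves $\tilde P$ by at most $\eta/2$. The size bound follows from (5). ∎

### A.3 Proof of Theorem 6

Suppose that $\|P\|,\|\hat P\|\le1$. By induction on $i$,
$$\|H^{(i)}\|_F\le B^i\sqrt n,\qquad\|H^{(i)}-\hat H^{(i)}\|_F\le iB^i\sqrt n\,\|P-\hat P\|.$$
By Cauchy–Schwarz over the nodes,
$$\sup_\theta|\mathcal L(\theta;P)-\mathcal L(\theta;\hat P)|\le\Lambda\|P-\hat P\|.\tag{7}$$
Apply Theorem 4 with $\eta=\min\{1/2,\epsilon/(2\gamma\Lambda)\}$. By (7), the Gibbs densities for $P_{G\setminus F}$ and $\hat P$ have ratio in $[e^{-\epsilon},e^\epsilon]$. This is the certificate.

For accuracy, fix a graph with minimizer $\theta^*$, and let $t=\alpha/(\alpha+6\Lambda')$. Changing one layer at a time shows that the data term changes by at most $c_0B^{\ell-1}\sum_i\|W_i-W_i'\|_F$ when the weights change. Together with convexity of the regularizer, this shows that the excess loss on $\theta^*+t(\Theta-\theta^*)$ is at most $t\Lambda'\le\alpha/6$.

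This subset of $\Theta$ has relative volume $t^p$. Under the Gibbs law, it follows that
$$\Pr[\mathrm{ex}>\alpha/6+u]\le t^{-p}e^{-\gamma u}\qquad(u\ge0).$$
Integrating gives $\mathbb E\,\mathrm{ex}\le\alpha/6+(1+p\ln(1/t))/\gamma=\alpha/3$. By the density ratio, the unlearner has expected excess loss at most $e^\epsilon\alpha/3\le\alpha$ for every $F$. ∎

### A.4 Proof of Lemma 7

**A representation of $Q_\nu$.** Put
$$K=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad t=\frac\rho{\sqrt{1-\rho^2}}.$$
Then
$$(2+2\rho)^NQ_\nu(\mathcal C\times\mathcal C)=\mathbf 1_{\mathcal C}^\top\bigotimes_e(K+\rho\nu_eJ)\,\mathbf 1_{\mathcal C}.$$
The matrix $K^{\otimes N}$ is positive definite, and the constant vector is an eigenvector with eigenvalue $(1+\rho)^N$. Keeping only this component gives $Q_0(\mathcal C\times\mathcal C)\ge\mu^2$.

Every $2\times2$ matrix $C$ satisfies $C^\top JC=\det(C)J$. Hence
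$$K+\rho\nu_eJ=K^{1/2}(I+t\nu_eJ)K^{1/2}.$$
The matrix $J$ has an orthonormal complex eigenbasis with eigenvalues $\pm\mathrm i$. Expand $(K^{1/2})^{\otimes N}\mathbf 1_{\mathcal C}$ in the tensor power of this basis. The normalized squared moduli of the coefficients define a probability law on $\omega\in\{\pm1\}^N$ that does not depend on $\nu$, and
$$q(\nu):=\frac{Q_\nu(\mathcal C\times\mathcal C)}{Q_0(\mathcal C\times\mathcal C)}=\mathbb E_\omega\prod_e(1+\mathrm it\nu_e\omega_e).\tag{8}$$
Since $t^2b\le1/64$, this gives $0\le q(\nu)\le(1+t^2)^{N/2}\le e^{M/128}$.

**Averaging over the drift.** Choose the entries of $\chi$ independently of each other and of $\xi$, equal to $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. Fix $\omega$. For block $k$, put
$$\Phi_k=\prod_{e\in\text{block }k}(1+\mathrm it\xi_e\omega_e),\qquad u_k=\frac{\operatorname{Re}\Phi_k-1}4 .$$
Averaging the product in (8) over $\chi$ gives $\prod_k(1+u_k)$.

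We have $|\Phi_k|^2=(1+t^2)^b\le e^{1/64}$, so $u_k\ge-0.51$ and every factor is positive. Independence within a block gives $\mathbb E_\xi\Phi_k=1$. Therefore
$$\mathbb E_\xi u_k=0,\qquad\mathbb E_\xi u_k^2\le\frac{e^{1/64}-1}{16}\le\frac1{512}.$$
Use Jensen's inequality and the bound $\ln(1+u)\ge u-u^2$, valid for $u\ge-0.51$:
$$\mathbb E_\xi\prod_k(1+u_k)\ge\exp\Big(\sum_k\mathbb E_\xi\ln(1+u_k)\Big)\ge e^{-M/512}.$$
This step needs no independence between blocks. It holds for every $\omega$, so $\mathbb E_{\xi,\chi}\,q(\nu)\ge e^{-M/512}$.

By the Chernoff bound, $\chi$ has fewer than $M/8$ nonzero entries with probability at most $e^{-M/32}$. The other values of $\chi$ thus contribute at least
$$e^{-M/512}-e^{M/128-M/32}\ge e^{-M/512}/50\ge e^{-4M}$$
to the expectation. Some admissible $(\xi,\chi)$ therefore has $q(\nu)\ge e^{-4M}$. ∎

### A.5 Proof of Lemma 8

Refine the coloring by the vector of degrees. Some class $\mathcal C$ has density $\mu\ge2^{-S-1}(D+1)^{-2n_0}$.

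In each copy of $K_{D,D}$, split the $V_0$ side into $r$ groups of size $b$. Let $i(u)\in[r]$ be the group of $u$. For $w\in V_1$ and $i\in[r]$, the edges from $w$ to group $i$ of its copy form a block. There are $M=n_0r$ blocks. Give the nodes $u\in V_0$ independent uniform signs $\xi_u$, and give each edge $uw$ the sign $\xi_u$. Lemma 7 yields $\nu_{uw}=\xi_u\chi_{w,i(u)}$ with
$$Q_\nu(\mathcal C\times\mathcal C)\ge\mu^2e^{-4M}.\tag{9}$$
The same formula defines $\nu$ on all of $V_0\times V_1$, as a matrix of rank at most $r$.

Under $Q_\nu$, the entries of $Y$ on $\Gamma_0$ are independent, and each is nonzero with probability $\rho/(1+\rho)$. We bound three bad events.

1. The number of nonzero entries has mean $E$. It exceeds $2E$ with probability at most $e^{-E/3}$.
2. If $\nu_e\ne0$, then $Y_e\in\{0,\nu_e\}$. So $\langle\nu,Y\rangle$ is binomial with mean at least $E/8$. It is below $E/16$ with probability at most $e^{-E/64}$.
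3. On either side, the numbers $\delta_u$ of nonzero entries at the nodes are independent binomials with mean $\Delta$. They satisfy
$$\mathbb E\,e^{\delta_u\mathbf 1[\delta_u>7\Delta]}\le1+\mathbb E\,e^{2\delta_u-7\Delta}\le1+e^{(e^2-8)\Delta}\le2 .$$
So the heavy nodes of that side carry at least $E/64$ nonzero entries with probability at most $2^{n_0}e^{-E/64}$.

The total probability of these events is at most $2^{n_0+2}e^{-E/64}$. This is smaller than the right side of (9) provided that
$$E/64>2(S+1)\ln2+4n_0\ln(D+1)+4M+(n_0+2)\ln2 .$$
By (2), $M\le11E/\sqrt b$ and $n_0\le11E/\sqrt D$. Since $S\le E/200$, the inequality holds when $C_0$ is large enough.

Hence some pair in $\mathcal C\times\mathcal C$ avoids all the bad events. Set $\nu$ to zero on the heavy rows and columns. This does not increase the rank, it preserves the product form when $r=1$, and it reduces $\langle\nu,Y\rangle$ by at most $E/32$. ∎

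### A.6 Proof of Theorem 9

Let $D$ be the largest power of two that is at most $m/(2n)$. Let $n_0$ be the largest multiple of $D$ that is at most $n/2$. Let $r$ be the largest power of two that is at most $\min\{(256\eta)^{-2},D/C_0\}$. These exist when $C\ge4C_0$. Take $\Gamma=\Gamma_0$, leaving the other nodes isolated.

Fix all coins so that the scheme succeeds on at least half of the graphs, and color those graphs by their summaries. If $S\le E/200$, Lemma 8 gives $g,g'$ and $\nu$. Let $F=g\cap g'$.

The two remaining graphs have equal degrees and at most $E$ edges each. Let $\mathbf D_0,\mathbf D_1$ be their degree matrices on the two sides, including self-loops. Each has trace at most $n_0+E\le2E$. Duality between the spectral and nuclear norms, and the rank bound on $\nu$, give
$$\frac E{32}\le\|\mathbf D_0^{-1/2}Y\mathbf D_1^{-1/2}\|\cdot\sqrt r\,\|\mathbf D_0^{1/2}\nu\mathbf D_1^{1/2}\|_F\le\|P_{g\setminus F}-P_{g'\setminus F}\|\cdot2E\sqrt r .$$
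The two propagation matrices are therefore at least $1/(64\sqrt r)\ge4\eta$ apart. But the decoder returns the same matrix for both, a contradiction. Hence $S>E/200=\Omega(n\sqrt{rD})$, which is the claimed bound. ∎

### A.7 Proof of Theorem 10

**A test with two graphs.** For model (3), let $z=P^\ell x$ and $\Psi=\sum_{v\text{ labeled}}y_vz_v$. For either propagation rule, $\|z\|_2^2\le n$. Thus $\mathcal L$ is convex, $\mathcal L'(0)=-\Psi/(2n)$, and $\mathcal L''\le2$.

Suppose that $\Psi\ge\kappa n$ with $\kappa\in(0,1]$. Then $\mathcal L(\kappa/4)\le\mathcal L(0)-\kappa^2/16$, while $\mathcal L(\theta)\ge\mathcal L(0)$ for $\theta\le0$. So every $\theta\le0$ has excess loss at least $\kappa^2/16$. If $\Psi\le-\kappa n$, the same holds for every $\theta\ge0$.

Now take a finite family of graphs and a scheme with full $\alpha$-capacity. By Markov's inequality and averaging, the outer coins can be fixed so that, for at least half of the family, the maximum in Definition 2 is at most $2\alpha$. Call those graphs *accurate*.

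Suppose that two accurate graphs share a summary, and that a common batch leaves $\Psi\ge\kappa n$ in one and $\Psi\le-\kappa n$ in the other. The unlearner has the same output law on both. Adding the two excess losses gives
$$4\alpha\ge\kappa^2/16 .\tag{10}$$

**The family.** Let $D=\min\{\lfloor m/n\rfloor,\lfloor n/(2\ell+6)\rfloor\}$. Let $n_0$ be the largest multiple of $D$ that is at most $n/(2\ell+6)$. For large $C_\ell$ we have $D\ge C_0$. Use (2) with $r=1$, and put $q=\lceil7\Delta\rceil$. Then $q\le8\Delta$ and $16q\le D$.

A *gadget* has layers $V_0,\dots,V_\ell$ and two padding layers $U_0,U_1$, each with $n_0$ nodes. Its edges are:

- a variable subgraph of $\Gamma_0$ between $V_0$ and $V_1$;
- a fixed $q$-regular bipartite graph between $V_i$ and $V_{i+1}$, for $1\le i<\ell$;
- a fixed $16q$-regular bipartite graph between $V_i$ and $U_i$, for $i=0,1$.

Features are $1$ on $V_\ell$ and $0$ elsewhere. Only $V_0$ is labeled.

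For $g\subseteq\Gamma_0$, the graph $G_g$ consists of two gadgets and some isolated, unlabeled nodes. The first gadget contains $g$ and has labels $+1$. The second contains $\Gamma_0\setminus g$ and has labels $-1$. The list $\Gamma$ of all possible edges has at most $nD\le m$ pairs.

**The batch.** Suppose that $S\le E/200$. Color each $g$ for which $G_g$ is accurate by its summary. Lemma 8 gives $g,g'$ and $\xi,\chi$ with $\xi^\top Y\chi\ge E/32$.

In each gadget, delete the variable edges common to $G_g$ and $G_{g'}$. The two gadgets of $G_g$ now contain $g\setminus g'$ and $g'\setminus g$, respectively. In $G_{g'}$ these two graphs are exchanged. They have the same degree at every node.

A light node of $V_0\cup V_1$ has degree at most $1+q/2+q\le4q$ without its padding, counting the self-loop. By deleting padding edges, we can set its degree to either $4q$ or $16q$. Heavy nodes keep their padding. We delete the same padding edges in both gadgets. The whole batch is then contained in both $G_g$ and $G_{g'}$.

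**The statistic.** A walk of length $\ell$ from $V_0$ to $V_\ell$ must advance one layer at every step. Summing the weights of these walks shows that on $G_g$ after the deletion,
$$\Psi=\kappa_0\,a^\top Ya',\qquad a_u=(4q/d_u)^\sigma,\qquad a'_w=(4q/d_w)^{\sigma'},$$
where $d$ denotes the final degrees. On $G_{g'}$ the statistic has the opposite sign. The constants are as follows.

- For symmetric propagation with $\ell=1$, we have $\sigma=\sigma'=\frac12$ and $\kappa_0=1/(4q)$.
- For $\ell\ge2$, we have $\sigma'=1$, with $\sigma=\frac12$ for symmetric propagation and $\sigma=1$ for mean aggregation. In both cases $\kappa_0=(4q)^{-\sigma-1}q^{\ell-1}(2q+1)^{2-\ell}(q+1)^{\sigma-1}$.

In every case, $\kappa_0\ge3^{-\ell}/(2q)$.

Let $a^\pm$ arise from giving degree $4q$ to the light nodes with $\xi_u=\pm1$, and degree $16q$ to the other light nodes. Then $a^+-a^-=(1-4^{-\sigma})\xi$, and this also holds on heavy nodes, where both sides vanish. Define $a'^{\pm}$ from $\chi$ in the same way. We obtain
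$$(a^+-a^-)^\top Y(a'^+-a'^-)\ge\tfrac14\,\xi^\top Y\chi\ge E/128 .$$
One of the four choices therefore has $|a^\top Ya'|\ge E/512$. For that batch,
$$|\Psi|\ge3^{-\ell}n_0/8192\ge\kappa n,\qquad\kappa=\frac{3^{-\ell}}{2^{15}(\ell+3)},$$
since $n_0\ge n/(4\ell+12)$. This contradicts (10) for $\alpha_\ell=\kappa^2/65$. Hence $S>E/200\ge n_0\sqrt D/2200\ge c_\ell\sqrt{nm}$. ∎

### A.8 Proof of Theorem 12

**Depths one and two.** The matrix $R_G$ is row-stochastic, so the rows of $H^{(i)}$ have norm at most $B^i$. The accuracy argument of Appendix A.3 carries over, with the largest row norm in place of $\|\cdot\|_F/\sqrt n$. It suffices to recover the objective uniformly within $\Lambda\eta$, for the same constant $\eta$ as there.

Round the features toward zero to a grid on which every row moves by at most $\eta$. For each node, store its degree and the sum of the rounded features over its closed neighborhood. This takes $O(n\log n)$ bits. Subtracting the contributions of $F$ gives every row of $R_{G\setminus F}X$ within $\eta$. Thus the decoder obtains $\hat H^{(1)}$, whose rows have norm at most $B$ and error at most $B\eta$. This settles $\ell=1$.

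For $\ell=2$, also store the summary of Appendix A.2 with $m=n^2$ and $\zeta=\eta/(14(J+1)\sqrt{\ln n})$. By (5), it has $O(n^{3/2}\log^{5/2}n)$ bits. All the weights $w_v$ are now equal.

Form $\hat R$ by estimating the entire row $v$ from $\hat g_{v,j(v)}-f_v$, adding the self-loop and dividing by $d'_v$. By (6), the rows of level $j$ form an error matrix of norm at most $2^{j+1}\|N_j\|\le14\zeta\sqrt{\ln n}$. Summing over levels gives $\|\hat R-R\|\le\eta$, where $R=R_{G\setminus F}$. Therefore
$$\|\hat R\hat H^{(1)}-RH^{(1)}\|_F\le\|(\hat R-R)\hat H^{(1)}\|_F+\|R(\hat H^{(1)}-H^{(1)})\|_F\le2\eta B\sqrt n .$$
The objective is recovered within $2c_0B^2\eta=\Lambda\eta$.

**Depth at least three.** Let $n_0=\lfloor n/(2\ell)\rfloor$. Use layers $V_0,V_1,V_2$ and $V_3^\pm,\dots,V_\ell^\pm$, each with $n_0$ nodes. Put complete bipartite graphs between $V_0$ and $V_1$, between $V_2$ and each of $V_3^\pm$, and between consecutive layers of the same sign. The graph between $V_1$ and $V_2$ is arbitrary. Features are $\pm1$ on $V_\ell^\pm$ and $0$ elsewhere. Only $V_0$ is labeled, with labels $+1$.

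Suppose that $S\le n_0^2/10$. Fix the coins as in Appendix A.7. At least $2^{n_0^2-S-1}$ accurate graphs share a summary. Among them, some node $h\in V_1$ has at least $2^{n_0-(S+1)/n_0}$ different neighborhoods in $V_2$. At least a $1/(n_0+1)$ fraction of these have the same size.

A Hamming ball of radius $n_0/4$ has at most $2^{0.82n_0}$ elements. For large $n$, two graphs in the class therefore give $h$ neighborhoods $T,T'$ with $|T\setminus T'|=|T'\setminus T|\ge n_0/8$.

Delete the following edges, all of which belong to both graphs:

- the edges from $V_0$ to $V_1\setminus\{h\}$;
- the edges from $h$ to $T\cap T'$;
- the edges from $T\setminus T'$ to $V_3^-$, and from $T'\setminus T$ to $V_3^+$.

In the first graph, an $\ell$-step random walk from $V_0$ cannot reach $V_\ell^-$. It reaches $V_\ell^+$ with probability at least $\frac12\cdot\frac1{24}\cdot3^{2-\ell}$. In the second graph the signs are reversed. The two statistics $\Psi$ thus have opposite signs and magnitude at least $3^{2-\ell}n_0/48$. This contradicts (10) for a small enough $\alpha'_\ell$. Hence $S>n_0^2/10$. ∎
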